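# Mixing Descent and Projection Steps in Inexact Proximal Point Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** In convex minimization, the proximal point algorithm with the Solodov–Svaiter relative error criterion works if every step is followed by a projection. Humes and Silva showed that it also works if no step is. We ask what happens in between. We consider updates that are affine combinations of the current point, the accepted point and the projection, with coefficients chosen freely from a compact set and relaxation factor in $(0,2)$. For any fixed tolerance in $(0,1)$, such a set drives the subgradients to zero, in all dimensions and for all bounded regularization parameters, exactly when it contains only damped descent steps or only relaxed projections. In particular, optional projection, partial projection and over-relaxation can each diverge on a smooth strongly convex function. For optional projection, when the regularization parameters vary by at most a factor $\kappa$, the largest tolerance that is safe in all dimensions has exact order $1/\sqrt{\ln\kappa}$ as $\kappa\to\infty$.

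**Keywords:** proximal methods, relative errors, convex programming, descent methods

## 1. Introduction

The proximal point algorithm (Martinet, 1970; Rockafellar, 1976) replaces a problem by a sequence of regularized subproblems, which in practice are solved only approximately. If the errors are summable, the user has much freedom in moving to the next iterate. For instance, the step may be relaxed by any fixed factor in $(0,2)$ (Eckstein and Bertsekas, 1992).

A constant relative tolerance is more convenient, and there are two established ways to accommodate it. Solodov and Svaiter (1999a) follow each approximate step by a projection onto a hyperplane, so that the distance to the solutions decreases. Humes and Silva (2005) observed that, for convex minimization, the projection can be omitted, because the objective function then decreases.

The two algorithms share the same acceptance criterion and coincide when the subproblems are solved exactly. It is thus tempting to regard the projection as optional. May one project at some iterations and not at others? May one go halfway to the projection, or over-relax the unprojected step? Neither proof applies, since the projection can increase the objective and the unprojected step can increase the distance. As far as we know, these questions have not been considered.

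This paper has two goals. The first is to show that, if the dimension is arbitrary and the regularization parameters are only required to be bounded, the answer to all three questions is negative *for every positive tolerance*. Within a two-parameter family of updates, the two known arguments cover every safe case (Theorem 1).

The second is to measure the cost of making the projection optional. If the regularization parameters vary by at most a factor $\kappa>1$, the largest tolerance that is safe in all dimensions lies between $1/(9\sqrt{3+\ln\kappa})$ and $17/\sqrt{\ln\kappa}$ (Theorems 2 and 3).

We start with the family of algorithms and a small example. Next we determine the safe updates. We then prove the two bounds on the tolerance, and we close with comments on related work.

## 2. A family of inexact proximal algorithms

We wish to minimize a proper, lower semi-continuous, convex function $f:\mathbb R^n\to(-\infty,\infty]$. A *rule* is a nonempty compact set $R\subset(0,2)\times\mathbb R$.

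**Algorithm 1.** *Inexact Proximal Point Algorithm with Rule $R$*

Fix a tolerance $\sigma\in(0,1)$ and a bound $\bar\alpha>0$.

1. *Initialization:* Take $x^1$ with $f(x^1)<\infty$.
2. *Iteration:* Choose $0<\alpha_k\le\bar\alpha$. Find $y^k$ and $g^k\in\partial f(y^k)$ such that
$$\|g^k+\alpha_k(y^k-x^k)\|\le\sigma\max\{\|g^k\|,\ \alpha_k\|y^k-x^k\|\}.\tag{AC}$$
Let $\pi^k$ be the projection of $x^k$ onto $\{z:\langle g^k,z-y^k\rangle=0\}$. Choose $(a_k,b_k)\in R$ and set
$$x^{k+1}=x^k+a_k(\pi^k-x^k)+b_k(y^k-\pi^k).$$

The main examples are the following.

| Rule | Method |
|---|---|
| $\{(1,0)\}$ | Solodov–Svaiter: $x^{k+1}=\pi^k$ |
| $\{(1,1)\}$ | Humes–Silva: $x^{k+1}=y^k$ |
| $\{(1,0),(1,1)\}$ | optional projection |
| $\{(1,b)\}$, $0<b<1$ | partial projection |
| $\{(a,a)\}$, $1<a<2$ | over-relaxation |

For exact steps $\pi^k=y^k$. Then $b_k$ has no effect and $a_k$ is the classical relaxation factor.

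Any sequence allowed by Algorithm 1 is called a *run*. We say that $R$ is *safe* for $\sigma$ if $g^k\to0$ for every $n$, every $f$ that has a minimizer, every $\bar\alpha$ and every run. Since $\partial f$ has a closed graph, all cluster points of $\{y^k\}$ are then minimizers.

When $g^k\ne0$, we write
$$x^k-y^k=\lambda_kg^k+p^k,\qquad p^k\perp g^k,\qquad \ell_k=\lambda_k\|g^k\|,\qquad \tau=\frac{\sigma}{\sqrt{1-\sigma^2}}.$$
Hence
$$\pi^k=x^k-\lambda_kg^k=y^k+p^k,\qquad x^{k+1}=x^k-a_k\lambda_kg^k-b_kp^k.$$
The next lemma is essentially Lemmas 1 and 2 of Humes and Silva (2005).

**Lemma 1.** *If (AC) holds and $g^k\neq0$, then*
$$\frac{1-\sigma}{\alpha_k}\le\lambda_k\le\frac1{(1-\sigma)\alpha_k},\qquad\|p^k\|\le\tau\ell_k.$$

**Proof:** With $t=\alpha_k\lambda_k$ and $s=\alpha_k\|p^k\|/\|g^k\|$, the criterion reads
$$(t-1)^2+s^2\le\sigma^2\max\{1,t^2+s^2\}.\tag{1}$$
This implies $|t-1|\le\sigma\max\{1,|t|\}$, which gives the bounds on $\lambda_k$.

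Let $\theta$ be the angle between $g^k$ and $\alpha_k(x^k-y^k)$. The left side of (AC) is at least the distance from either vector to the line spanned by the other. Therefore $\sin\theta\le\sigma$, and $\|p^k\|=\ell_k\tan\theta\le\tau\ell_k$. □

The subgradient inequality at $y^k$ gives
$$f(x^k)\ge f(y^k)+\lambda_k\|g^k\|^2.\tag{2}$$
It also gives $\langle g^k,x^k-z\rangle\ge\lambda_k\|g^k\|^2+f(y^k)-f(z)$. Hence, for $a>0$ and $f(z)<\infty$,
$$\|x^k-a\lambda_kg^k-z\|^2\le\|x^k-z\|^2-a(2-a)\ell_k^2-2a\lambda_k\big(f(y^k)-f(z)\big).\tag{3}$$

If some $g^k$ is zero, then (AC) forces $x^k=y^k=\pi^k$. This point is a minimizer, and by (2) all later subgradients vanish. In convergence proofs we therefore assume that $g^k\ne0$ for all $k$.

**Example.** Take $f(x)=\max\{-1,\ 9x_2,\ 20x_1-16x_2\}$ on $\mathbb R^2$, with $\alpha_k=1$ and $\sigma=4/5$.

- From $x^1=(15,12)$, accept $y^1=(0,0)$ and $g^1=(0,9)$, and project. This gives $x^2=(15,0)$.
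- From $x^2$, accept $y^2=(15,12)$ and $g^2=(20,-16)$, and do not project. This gives $x^3=x^1$.

In both steps the squared ratio of the error to the maximum in (AC) is $26/41<\sigma^2$. So optional projection can cycle, and none of the points involved is a minimizer.

## 3. The safe rules

Inequalities (2) and (3) single out the damped descent steps and the relaxed projections:
$$D=\{(a,a):0<a\le1\},\qquad P=\{(a,0):0<a<2\}.$$

Every rule contained in neither set fails through the same mechanism. A step outside $D$ can push the iterate into $m$ directions of high curvature. If these are then corrected one at a time, the return path is $\sqrt m$ times longer than the push. Along that path, steps outside $P$ can drift sideways by a fixed fraction of the distance travelled.

To make this precise, consider $f(x)=\frac12\sum_ih_ix_i^2$ with all $h_i>0$. Fix $\alpha>0$ and a skew-symmetric matrix $S$ with $\|S\|\le\sigma$. Let $W$ be the diagonal matrix with entries $w_i=\alpha/h_i$. Given $x$, put
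$$q=(I+W+S)^{-1}x,\qquad y=Wq=x-q-Sq,\qquad g=\nabla f(y)=\alpha q.\tag{4}$$
Then $g+\alpha(y-x)=-Sg$, so (AC) holds. Since $Sq\perp q$, the projection is $x-q$, and the pair $(a,b)$ produces
$$x^+=x-aq-bSq.$$
We call $x\mapsto x^+$ a *linear step*. For orthonormal $u,v$, we write $u\wedge v=uv^T-vu^T$, a skew-symmetric matrix of norm one.

**Lemma 2.** *Fix $S$ and $x$, and let each $w_i$ tend to a limit $\bar w_i\in[0,\infty]$. Then $q$ converges. Its limit is determined by*
$$q_i=0\quad\text{if }\bar w_i=\infty,\qquad(1+\bar w_i)q_i+(Sq)_i=x_i\quad\text{if }\bar w_i<\infty.$$
*In particular, the linear maps $x\mapsto y$ and $x\mapsto x^+$ converge.*

**Proof:** From $\langle q,x\rangle=\sum_i(1+w_i)q_i^2$ we get $\|q\|\le\|x\|$ and $w_iq_i^2\le\|x\|^2$. Thus every cluster point of $q$ solves the stated system. That system has only one solution, because its matrix on the indices with $\bar w_i<\infty$ has positive definite symmetric part. □

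In the next two lemmas the coordinates are numbered $0,\dots,m$, the unit vectors are $e_0,\dots,e_m$, and $\bar u=(e_1+\dots+e_m)/\sqrt m$.

We will use the following observation. Suppose that a real matrix has range $\mathbb Re_0$ and maps $e_0$ to $\Lambda e_0$, with $\Lambda>1$. Then $\Lambda$ is an algebraically simple eigenvalue. So every sufficiently close real matrix has a real eigenvalue larger than one, with an eigenvector as close to $e_0$ as we wish.

If the nearby matrix is the product of a finite list of linear steps, start at this eigenvector and repeat the list. Each round multiplies $x^k$, $y^k$ and $g^k$ by the eigenvalue. None of these vectors is zero, since by (4) that would force $x^k=0$ from then on. Hence $\{\alpha_k\}$ is periodic and $\|x^k\|$, $\|y^k\|$ and $\|g^k\|$ tend to infinity geometrically. We say that such a run *explodes*.

**Lemma 3.** *Suppose that $R$ contains pairs $(a,b)$ and $(a',b')$, possibly equal, with $b\ne0$ and $a'\ne b'$. Then, for every $\sigma\in(0,1)$, some run on a positive definite quadratic explodes.*

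**Proof:** Take $h_i=K^i$. We describe $m+1$ linear steps and their limits $M_0,\dots,M_m$ as $K\to\infty$.

Step $0$ uses $(a',b')$, $\alpha=1$ and $S=\sigma'\,\bar u\wedge e_0$, where $\sigma'=\sigma\operatorname{sgn}(a'-b')$. Here $w_0=1$, and $w_i\to0$ for $i\ge1$. For $x=e_0$, Lemma 2 gives $q=(e_0-\sigma'\bar u)/(2+\sigma^2)$ in the limit. Therefore
$$M_0e_0=\beta_0e_0+\beta_1\bar u,\qquad\beta_0=1-\frac{a'+b'\sigma^2}{2+\sigma^2},\qquad\beta_1=\frac{\sigma|a'-b'|}{2+\sigma^2}>0.$$

Step $j$, for $1\le j\le m$, uses $(a,b)$, $\alpha=K^j$ and $S=\sigma\operatorname{sgn}(b)\,e_j\wedge e_0$. In the limit, $q_i=0$ for $i<j$, $q_j=x_j/2$, and $q_i=x_i$ for $i>j$. Thus $M_j$ fixes the coordinates $0<i<j$ and acts on the others by
$$x_0\mapsto x_0+\tfrac12\sigma|b|x_j,\qquad x_j\mapsto(1-a/2)x_j,\qquad x_i\mapsto(1-a)x_i\quad(i>j).$$
Since $0<a<2$, the powers $M_j^N$ converge as $N\to\infty$. Their limit adds $\sigma|b|x_j/a$ to $x_0$ and sets the coordinates $i\ge j$ to zero.

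Consequently $M_1^N\cdots M_m^NM_0$ tends to a matrix with range in $\mathbb Re_0$ that multiplies $e_0$ by
$$\Lambda=\beta_0+\frac{\beta_1\sigma|b|}{a}\sqrt m.$$
Choose $m$ so that $\Lambda>1$, then $N$ large, and finally $K$ large. The observation above applies. □

Over-relaxation needs a different example. On a convex quadratic with Hessian $H$, the pair $(a,a)$ changes $f$ by
$$-a\lambda_k\|g^k\|^2-\tfrac12a(2-a)\langle H(x^k-y^k),x^k-y^k\rangle,$$
so it is still a descent step.

**Lemma 4.** *Suppose that $(a,a)\in R$ with $1<a<2$. Then, for every $\sigma\in(0,1)$, some run on a strongly convex, continuously differentiable, piecewise quadratic function explodes.*

**Proof:** Let
$$f(x)=\tfrac12\max\{x_0,0\}^2+\tfrac12K^{m+1}\min\{x_0,0\}^2+\tfrac12\sum_{i=1}^mK^ix_i^2.$$
A linear step computed with $h_0=1$ is valid for $f$ if $y_0>0$. One computed with $h_0=K^{m+1}$ is valid if $y_0<0$. Put $\beta=(a-1)/(a+1)$. We follow $e_0$ through the steps below, in the limit $K\to\infty$.

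1. Take $h_0=1$, $\alpha=(a-1)/2$ and $S=0$. Then $e_0$ goes to $-\beta e_0$, with $y_0=\beta>0$.
2. Take $h_0=K^{m+1}$, $\alpha=(a-1)K^{m+1}$ and $S=\sigma\,\bar u\wedge e_0$. In the limit $q=(x_0/a)e_0$. So $-\beta e_0$ goes to $\sigma\beta\bar u$, with $y_0=-\beta(1-1/a)<0$.
3. For $j=m,\dots,1$, take $h_0=1$, $\alpha=(a-1)K^j$ and $S=\sigma\,e_j\wedge e_0$. The limit step adds $\sigma x_j$ to $x_0$, sets $x_j$ to zero, multiplies $x_i$ by $1-a$ for $i>j$, and fixes the other coordinates. Along our orbit $x_0\ge0$ and $x_j=\sigma\beta/\sqrt m$, so $y_0=x_0+\sigma x_j/a>0$.

The limit of the whole product has range in $\mathbb Re_0$ and multiplies $e_0$ by $\sigma^2\beta\sqrt m$. Fix $m$ so that this factor exceeds one.

For large $K$, the product has a real eigenvalue larger than one, with an eigenvector near $e_0$. The finitely many sign conditions are strict, so they hold in the first round from this eigenvector. By homogeneity they hold in every round. □

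We can now describe all safe rules.

**Theorem 1.** *Let $\sigma\in(0,1)$ and let $R\subset(0,2)\times\mathbb R$ be nonempty and compact. Then $R$ is safe for $\sigma$ if and only if $R\subset D$ or $R\subset P$.*

*In every other case, in a dimension that depends on $R$ and $\sigma$, there is an exploding run on a strongly convex, continuously differentiable, piecewise quadratic function. The function can be taken quadratic unless $a=b$ for all $(a,b)\in R$.*

**Proof:** If $R\subset D$, convexity and (2) give $f(x^{k+1})\le f(x^k)-a_k\lambda_k\|g^k\|^2$. If $R\subset P$, inequality (3) at a minimizer $z$ gives $\sum_ka_k(2-a_k)\ell_k^2<\infty$. In both cases $g^k\to0$, by the compactness of $R$ and Lemma 1.

Now suppose that neither inclusion holds. Since $R\not\subset P$, some pair has $b\ne0$. If some pair has unequal entries, Lemma 3 applies. Otherwise all pairs have the form $(a,a)$, and one of them has $a>1$ because $R\not\subset D$. Then Lemma 4 applies. □

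## 4. Convergence with controlled parameters

The runs of Section 3 move $\alpha_k$ up and down over a wide range. We now show that convergence returns when this freedom is restricted. Our merit function is the Moreau envelope
$$F_\mu(x)=\min_z\Big\{f(z)+\frac1{2\mu}\|x-z\|^2\Big\},\qquad\mu>0.$$
It is finite, nonincreasing in $\mu$, and at least $\inf f$. The case of monotone parameters is simple.

**Proposition 1.** *For every rule $R$ there is $\sigma_R>0$ with the following property. If $\sigma<\sigma_R$, $f$ is bounded below and $\{\alpha_k\}$ is nonincreasing, then $g^k\to0$. If $R\subset\{1\}\times[0,1]$, one may take $\sigma_R=2/3$.*

**Proof:** Fix $c>0$ and let $\mu_k=c/\alpha_k$. Bound $F_{\mu_k}(x^k)$ from below by replacing $f(z)$ with $f(y^k)+\langle g^k,z-y^k\rangle$. Bound $F_{\mu_k}(x^{k+1})$ from above by taking $z=y^k$. With $t,s$ as in (1), and since $\mu_{k+1}\ge\mu_k$, we obtain
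$$F_{\mu_k}(x^k)-F_{\mu_{k+1}}(x^{k+1})\ge\frac{\|g^k\|^2}{2c\alpha_k}\,Q,\qquad Q=2ct-c^2-(1-a_k)^2t^2-(1-b_k)^2s^2.$$
It suffices to bound $Q$ below by a positive constant.

For $c=1$, Lemma 1 shows that $Q$ tends to $a_k(2-a_k)$ as $\sigma\to0$, uniformly on $R$. This proves the first claim.

For the second, take $c=2/3$, so that $Q\ge\frac43t-\frac49-s^2$. If $t^2+s^2\le1$, then (1) gives $Q\ge(t-\frac13)^2+\frac49-\sigma^2$. Otherwise (1) gives $s^2\le\frac95(2t-1)-t^2$, whence $Q\ge(t-\frac{17}{15})^2+\frac{16}{225}$. □

In the rest of this section we assume
$$R\subset\{1\}\times[0,1],\qquad\frac{\bar\alpha}{\kappa}\le\alpha_k\le\bar\alpha,\qquad\sigma\le\frac1{9\sqrt{3+\ln\kappa}},\tag{5}$$
where $\kappa\ge1$. Then $x^{k+1}$ lies between $y^k$ and $\pi^k$, so
$$\|x^{k+1}-y^k\|\le\tau\ell_k,\qquad\|x^{k+1}-\pi^k\|\le\tau\ell_k.\tag{6}$$
Define
$$\lambda_-=\frac{1-\sigma}{\bar\alpha},\qquad\mu=\frac{\kappa}{(1-\sigma)\bar\alpha},\qquad\Gamma=\sqrt{1+\ln(5\mu/\lambda_-)}.$$
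By Lemma 1, $\lambda_-\le\lambda_k\le\mu$. Since $\sigma<1/15$, we have $\Gamma^2\le3+\ln\kappa$ and $\tau\le9\sigma/8$. Therefore
$$\tau\le\tau\Gamma\le1/8.$$

The key estimate bounds the length of a piece of the run during which the values stay above a given level. The steps that set a new record for $f$ behave like descent steps, and the stretches between records are smaller instances of the same problem.

**Lemma 5.** *Assume (5). Let $I=\{k,\dots,m-1\}$ satisfy $\sum_{i\in I}\lambda_i\le5\mu$, and let $z$ satisfy $f(y^i)\ge f(z)$ for all $i\in I$. Put $r=\|x^k-z\|$ and $L=\sum_{i\in I}\ell_i$. Then $L\le2\Gamma r$ and*
$$\|x^m-z\|^2+\sum_{i\in I}\Big[\ell_i^2+2\lambda_i\big(f(y^i)-f(z)\big)\Big]\le(r+\tau L)^2\le\frac{25}{16}r^2.\tag{7}$$

**Proof:** Let $E_j\ge0$ be the part of the sum in (7) with $i<j$. By (3) with $a=1$,
$$\|\pi^j-z\|^2+E_{j+1}\le\|x^j-z\|^2+E_j.$$
By (6), the square root of $\|x^j-z\|^2+E_j$ therefore grows by at most $\tau\ell_j$ at step $j$. This proves the first inequality in (7). The second follows once we know that $L\le2\Gamma r$.

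We prove this bound by induction on the size of $I$, simultaneously for all $z$. The empty case is trivial.

Call $i\in I$ a *record* if $f(y^i)<f(y^l)$ for all earlier $l\in I$. Let $k=i_1<\dots<i_N$ be the records and let $i_{N+1}=m$. Write
$$\hat\ell_j=\ell_{i_j},\qquad\hat\lambda_j=\lambda_{i_j},\qquad\phi_j=f(y^{i_j})-f(z)\ge0.$$

For $i_j<i<i_{j+1}$ we have $f(y^i)\ge f(y^{i_j})$. The induction hypothesis applies to this shorter interval, with $y^{i_j}$ in place of $z$. By (6), its initial distance is at most $\tau\hat\ell_j$. Hence
$$\sum_{i_j<i<i_{j+1}}\ell_i\le2\Gamma\tau\hat\ell_j\le\frac{\hat\ell_j}4,\qquad\|x^{i_{j+1}}-y^{i_j}\|\le\frac54\tau\hat\ell_j\le\frac{\hat\ell_j}6.\tag{8}$$

Put $v_1=\hat\ell_1$ and $v_j=\max\{0,\hat\ell_j-\hat\ell_{j-1}/6\}$ for $j\ge2$. Then $\sum_jv_j\ge\frac56\sum_j\hat\ell_j$, so
$$L\le\frac54\sum_j\hat\ell_j\le\frac32\sum_jv_j.\tag{9}$$

For $j\ge2$, the subgradient inequality at $y^{i_j}$ and (8) give
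$$\phi_{j-1}-\phi_j\ge\langle g^{i_j},x^{i_j}-y^{i_j}\rangle+\langle g^{i_j},y^{i_{j-1}}-x^{i_j}\rangle\ge\frac{\hat\ell_j}{\hat\lambda_j}\Big(\hat\ell_j-\frac{\hat\ell_{j-1}}6\Big).$$
The left side is positive and $v_j\le\hat\ell_j$. Thus $\phi_{j-1}-\phi_j\ge v_j^2/\hat\lambda_j$.

Let $T_j=\hat\lambda_1+\dots+\hat\lambda_j$. Summation by parts and the first inequality in (7) yield
$$\sum_{j=1}^N\frac{T_j}{\hat\lambda_j}v_j^2\le\sum_{j=1}^N\hat\ell_j^2+\sum_{j=2}^NT_{j-1}(\phi_{j-1}-\phi_j)\le\sum_{j=1}^N\big(\hat\ell_j^2+\hat\lambda_j\phi_j\big)\le(r+\tau L)^2.$$
Moreover, $\sum_j\hat\lambda_j/T_j\le1+\ln(T_N/T_1)\le\Gamma^2$. By (9) and the Cauchy–Schwarz inequality,
$$L\le\frac32\Gamma(r+\tau L)\le\frac32\Gamma r+\frac3{16}L.$$
Hence $L\le2\Gamma r$. □

With this lemma we can divide the run into blocks over which $F_\mu$ decreases.

**Theorem 2.** *Assume (5), and let $f$ be proper, lower semi-continuous, convex and bounded below. Then every run satisfies $\sum_k\|g^k\|^2<\infty$, and every cluster point of $\{x^k\}$ minimizes $f$.*

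**Proof:** Fix $k$. Let $z$ attain the minimum that defines $F_\mu(x^k)$, and let $r=\|x^k-z\|$. Then $(x^k-z)/\mu\in\partial f(z)$. By (2), $x^k$ is not a minimizer, so $r>0$.

We claim that there is a first index $m\ge k$ with
$$f(y^m)<f(z)+\frac{r^2}{4\mu}.\tag{10}$$
Suppose that (10) fails throughout $I=\{k,\dots,j-1\}$ and that $\sum_{I}\lambda_i\le5\mu$. Then (7) improves this bound to $\sum_I\lambda_i\le25\mu/8$. One more step leaves the sum below $5\mu$. By induction, the bound $25\mu/8$ persists as long as (10) fails. Since $\lambda_i\ge\lambda_-$, the index $m$ exists, and (7) holds for $I=\{k,\dots,m-1\}$.

Next we bound $\ell_m$. The subgradient at $z$ gives
$$\lambda_m\big(f(z)-f(y^m)\big)\le r\|y^m-z\|\le r\big(\|\pi^m-z\|+\ell_m/8\big).$$
Thus (3) and (7) imply
$$\|\pi^m-z\|^2+\ell_m^2\le\frac{25}{16}r^2+2r\|\pi^m-z\|+\frac{r\ell_m}4.$$
It follows that $\ell_m^2\le\frac{41}{16}r^2+\frac14r\ell_m$, so $\ell_m\le2r$.

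By (6), $\|x^{m+1}-y^m\|\le r/4$. Together with (10), this gives
$$F_\mu(x^{m+1})\le f(y^m)+\frac{r^2}{32\mu}\le F_\mu(x^k)-\frac{7r^2}{32\mu}.$$
Using (7) once more,
$$\sum_{i=k}^m\ell_i^2\le\frac{25}{16}r^2+4r^2\le32\mu\big(F_\mu(x^k)-F_\mu(x^{m+1})\big).$$

Start with $k=1$, restart at $m+1$, and continue in this way. Adding the inequalities, we find
$$\lambda_-^2\sum_i\|g^i\|^2\le\sum_i\ell_i^2\le32\mu\big(F_\mu(x^1)-\inf f\big).$$
Finally, $\|x^k-y^k\|\le(1+\tau)\ell_k\to0$. The claim on cluster points follows because $\partial f$ has a closed graph. □

## 5. Sharpness of the tolerance

We now show that the order $1/\sqrt{\ln\kappa}$ in (5) cannot be improved for optional projection. Lemma 3 is not enough for this, since it uses about $\sigma^{-4}$ different curvatures. A recursive construction needs only about $\sigma^{-2}$. Let
$$f(x)=\frac12\sum_{i=1}^n3^{-i}x_i^2.\tag{11}$$
A step *at level $j$* is one with $\alpha=3^{-j}$. For such a step, put $\delta_i=1/(1+3^{j-i})$. Note that
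$$\delta_i\ge\exp(-3^{j-i})\ \text{ for all } i,\qquad1-\delta_i\ge\tfrac34\ \text{ for }i<j.$$

**Lemma 6.** *Let $x\in\mathbb R^n$, and let $u$ be a unit vector with nonnegative entries and $u_j=0$. There is an unprojected step from $x$ at level $j$ such that*
$$|x_i^+|\ge\delta_i\Big(|x_i|+\frac\sigma2|x_j|u_i\Big)\qquad(i\ne j).\tag{12}$$
*There is also a projected step from $x$ at level $j$ such that*
$$|x_i^+|\ge\delta_i|x_i|+(1-\delta_i)\frac\sigma3|x_j|u_i\qquad(i\ne j).\tag{13}$$

**Proof:** Changing the sign of a coordinate is an isometry that preserves $f$. So we may assume that $x$ has nonnegative entries.

For (12), take $y_j=x_j/2$ and $y_i=\delta_i(x_i+\sigma x_ju_i/2)$ for $i\ne j$. With $g=\nabla f(y)$, we have $g+\alpha(y-x)=\sigma g_ju$. So (AC) holds, and we set $x^+=y$.

For (13), use (4) with $S=\sigma\,u\wedge e_j$. The equations for $q$ are
$$q_i=(1-\delta_i)(x_i-\sigma q_ju_i)\quad(i\ne j),\qquad2q_j-\sigma\langle u,q\rangle=x_j.$$
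Eliminating the $q_i$ with $i\ne j$, we find
$$q_j\Big(2+\sigma^2\sum_i(1-\delta_i)u_i^2\Big)=x_j+\sigma\sum_i(1-\delta_i)u_ix_i\ge x_j.$$
Hence $q_j\ge x_j/3$. The projection $x^+=x-q$ satisfies $x_i^+=\delta_ix_i+(1-\delta_i)\sigma q_ju_i$ for $i\neq j$. □

We call $u$ the *target* of the step. Put
$$m=\lceil11/\sigma^2\rceil,\qquad\bar u=\frac{e_1+\dots+e_m}{\sqrt m},\qquad\nu(x)=\sqrt m\,\min_{i\le m}|x_i|.$$
The constant is chosen because $11>4\mathrm e$, where $\mathrm e=\exp(1)$. By (13), a projected step at a level $j>m$ with target $\bar u$ gives
$$\nu(x^+)\ge\frac\sigma4|x_j|.\tag{14}$$

**Definition 1.** For $m\le j<n$, level $j$ has *gain* $G$ if the following holds. For every $x$ and every nonnegative unit vector $u$ supported on $\{j+1,\dots,n\}$, finitely many projected or unprojected steps at levels $1,\dots,j$ lead from $x$ to a point $x'$ with
$$|x_i'|\ge\exp(-3^{j+1-i})\big(|x_i|+G\nu(x)u_i\big)\qquad(i>j).$$

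**Lemma 7.** *Let $n>m$. Level $m$ has gain $1$. If level $j$ has gain $G>0$ and $j+1<n$, then level $j+1$ has gain $G\sqrt{1+(\sigma G/11)^2}$.*

**Proof:** For the first claim, take unprojected steps at levels $1,\dots,m$, in this order, with target $u$. Since $\sum_{j<l}3^{j-l}\le1/2$, coordinate $l$ has modulus at least $\nu(x)/\sqrt{\mathrm em}$ just before the step at level $l$.

For $i>m$, the factors $\delta_i$ of these steps have product at least $\exp(-3^{m+1-i})$. The terms added in (12) sum to at least
$$m\cdot\frac\sigma2\cdot\frac{\nu(x)}{\sqrt{\mathrm em}}\,u_i\ge\nu(x)u_i.$$
This proves the first claim.

For the second, let $u$ be supported on the indices $i>j+1$, and let $\varphi\in[0,\pi/2]$. We proceed in three phases.

1. Use the gain of level $j$ with the vector $(\cos\varphi)u+(\sin\varphi)e_{j+1}$. Coordinate $j+1$ then has modulus at least $G\nu(x)\sin\varphi/\mathrm e$.
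2. Take a projected step at level $j+1$ with target $\bar u$. By (14), the new value of $\nu$ is at least $(\sigma G/11)\nu(x)\sin\varphi$.
3. Use the gain of level $j$ with the vector $u$.

For $i>j+1$, the damping factor of each phase is at least $\exp(-3^{j+1-i})$. Therefore the final point satisfies
$$|x_i'|\ge\exp(-3^{j+2-i})\Big(|x_i|+G\Big(\cos\varphi+\frac{\sigma G}{11}\sin\varphi\Big)\nu(x)u_i\Big).$$
It remains to choose $\tan\varphi=\sigma G/11$. □

**Theorem 3.** *For every $\sigma\in(0,1)$ there is $n\le255/\sigma^2$ with the following property. On the quadratic (11), from every starting point with $x_n\ne0$, optional projection admits a run with $3^{-n}\le\alpha_k\le3^{-1}$ along which $\{x^k\}$ and $\{g^k\}$ are unbounded.*

**Proof:** Define $G_m=1$ and $G_{j+1}=G_j\sqrt{1+\gamma_j}$, where $\gamma_j=(\sigma G_j/11)^2$. Then $\gamma_{j+1}=\gamma_j(1+\gamma_j)$. As long as $\gamma_j\le1$,
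$$\frac1{\gamma_{j+1}}=\frac1{\gamma_j}-\frac1{1+\gamma_j}\le\frac1{\gamma_j}-\frac12.$$
Since $1/\gamma_m=121/\sigma^2$, the first $J$ with $\gamma_J>1$ satisfies $J<m+242/\sigma^2$. Take $n=J+1$, so that $n\le255/\sigma^2$. By Lemma 7, level $J$ has gain $G_J>11/\sigma$.

From any point $x$, take a projected step at level $n$ with target $\bar u$. Then use the gain of level $J$ with the vector $e_n$. By (14), the resulting point satisfies
$$|x_n'|\ge\frac{G_J}{\mathrm e}\cdot\frac\sigma4|x_n|\ge\frac{11}{4\mathrm e}|x_n|.$$
Since $11>4\mathrm e$, repeating this round makes $\{x^k\}$ unbounded.

Finally, $\|y^k\|\le3^n\|g^k\|$ and $\|x^k-y^k\|\le(1+\tau)\lambda_k\|g^k\|$, with $\{\lambda_k\}$ bounded. So $\{g^k\}$ is unbounded as well. □

Let $\sigma^*(\kappa)$ be the supremum of the tolerances for which optional projection gives $g^k\to0$ in every dimension, for every $f$ with a minimizer, and for every run with $\bar\alpha/\kappa\le\alpha_k\le\bar\alpha$.

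**Corollary 1.** *For every $\kappa>1$,*
$$\frac1{9\sqrt{3+\ln\kappa}}\le\sigma^*(\kappa)\le\frac{17}{\sqrt{\ln\kappa}}.$$

**Proof:** The lower bound is Theorem 2. If $17/\sqrt{\ln\kappa}\le\sigma<1$, then $3^{255/\sigma^2}\le\kappa$, because $255\ln3<17^2$. The run of Theorem 3 is then admissible. □

## 6. Final comments

The positive half of Theorem 1 is essentially known. For descent steps it is the argument of Humes and Silva (2005), and Attouch et al. (2013) develop descent arguments with relative errors for nonconvex problems. For projections it is the argument of Solodov and Svaiter (1999a), with relaxed versions in, for example, Alves et al. (2020). Our contributions are the converse and the tolerance bounds. Barré et al. (2023) treat a broad class of inexact proximal updates by semidefinite programming, computing worst cases for a given schedule and number of steps. Our statements cover all admissible schedules at once.

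Several ingredients come from elsewhere. Instability caused by switching between stable systems is a classical theme (Liberzon, 2003). Quadratics with widely separated curvatures produce long gradient paths, as shown by Gupta et al. (2021), who also bound the path length on quadratics by the square root of the logarithm of the condition number. The time-weighted sum in Lemma 5 adapts the standard regularizing estimate for gradient flows and proximal sequences (Brézis, 1973; Güler, 1991). Earlier iterates serve as reference points in Shamir and Zhang (2013). The Moreau envelope is used as a merit function for non-descent methods in Davis and Drusvyatskiy (2019).

The exploding runs of Section 3 do not depend on the particular form of (AC). A linear step satisfies the criterion even with the maximum replaced by the minimum. Moreover, its projection equals $x-g/\alpha$, the extragradient correction of Solodov and Svaiter (1999b). So the same runs explode if that correction replaces the projection.

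Our negative results are worst-case statements. The errors and parameters are chosen adversarially, the dimension grows as $\sigma$ decreases, and we do not cover strategies that select the coefficients by an additional test. The constants in Corollary 1 are far apart, and its upper bound is informative only for very large $\kappa$. For constant parameters, Proposition 1 and the example of Section 2 give $2/3\le\sigma^*(1)\le4/5$. We have not determined this number, the thresholds in a fixed dimension, or the dependence on $\kappa$ for over-relaxation.

## References

M. M. Alves, J. Eckstein, M. Geremia, and J. G. Melo, "Relative-error inertial-relaxed inexact versions of Douglas-Rachford and ADMM splitting algorithms," *Computational Optimization and Applications* vol. 75, pp. 389–422, 2020.

H. Attouch, J. Bolte, and B. F. Svaiter, "Convergence of descent methods for semi-algebraic and tame problems: proximal algorithms, forward-backward splitting, and regularized Gauss-Seidel methods," *Mathematical Programming* vol. 137, pp. 91–129, 2013.

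M. Barré, A. B. Taylor, and F. Bach, "Principled analyses and design of first-order methods with inexact proximal operators," *Mathematical Programming* vol. 201, pp. 185–230, 2023.

H. Brézis, *Opérateurs Maximaux Monotones et Semi-groupes de Contractions dans les Espaces de Hilbert*, North-Holland, 1973.

D. Davis and D. Drusvyatskiy, "Stochastic model-based minimization of weakly convex functions," *SIAM Journal on Optimization* vol. 29, pp. 207–239, 2019.

J. Eckstein and D. Bertsekas, "On the Douglas-Rachford splitting method and the proximal point algorithm for maximal monotone operators," *Mathematical Programming* vol. 55, pp. 293–318, 1992.

O. Güler, "On the convergence of the proximal point algorithm for convex minimization," *SIAM Journal on Control and Optimization* vol. 29, pp. 403–419, 1991.

C. Gupta, S. Balakrishnan, and A. Ramdas, "Path length bounds for gradient descent and flow," *Journal of Machine Learning Research* vol. 22, 2021.

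C. Humes Jr. and P. J. S. Silva, "Inexact proximal point algorithms and descent methods in optimization," *Optimization and Engineering* vol. 6, pp. 257–271, 2005.

D. Liberzon, *Switching in Systems and Control*, Birkhäuser, 2003.

B. Martinet, "Régularisation d'inéquations variationnelles par approximations successives," *Revue Française d'Informatique et de Recherche Opérationnelle* vol. 4, pp. 154–158, 1970.

R. T. Rockafellar, "Monotone operators and the proximal point algorithm," *SIAM Journal on Control and Optimization* vol. 14, pp. 877–898, 1976.

O. Shamir and T. Zhang, "Stochastic gradient descent for non-smooth optimization: convergence results and optimal averaging schemes," in *Proceedings of the 30th International Conference on Machine Learning*, 2013, pp. 71–79.

M. V. Solodov and B. F. Svaiter, "A hybrid projection-proximal point algorithm," *Journal of Convex Analysis* vol. 6, pp. 59–70, 1999a.

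M. V. Solodov and B. F. Svaiter, "A hybrid approximate extragradient-proximal point algorithm using the enlargement of a maximal monotone operator," *Set-Valued Analysis* vol. 7, pp. 323–345, 1999b.
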